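# The Memory Cost of Incremental Skip-gram Training on Non-stationary Text

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much a single-pass learner must remember to match re-training of the skip-gram model with negative sampling (SGNS). The text is arbitrary and has at most $N$ distinct words. The target is the globally best $d$-dimensional batch model whose inner products are bounded by a constant, and the learner may use $O(d)$ dimensions. We give a polynomial-time algorithm that comes within $\varepsilon$ of this target with $\tilde O(Nd/\varepsilon)$ bits. We also prove that every single-pass algorithm needs $\tilde\Omega(Nd/\varepsilon)$ bits, provided that $d\ge2$, that $\varepsilon$ is small but at least $d/N$, and that the bound on the inner products is at least $1+\log k$ for $k$ negative samples. In this setting, giving up access to old text therefore costs a factor of $1/\varepsilon$ in memory, up to logarithms.

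## 1 Introduction

Incremental methods of word embeddings are meant to replace re-training when new text arrives. Kaji and Kobayashi (2017) proposed such a method for SGNS (Mikolov et al., 2013). It reads the text once and stores little more than the embeddings. Their analysis concludes that, on stationary text, the exact minimizer of the incremental objective attains the batch optimum in the limit.

However, incremental training is most needed on text that changes, such as news, and there stationarity fails. The objective is also non-convex, so a statement about its minimizer does not tell us what an efficient algorithm can find. It has thus remained unclear whether a single pass can match re-training on changing text, and how much of the old text must be remembered for it to do so.

This paper answers both questions when the batch model has bounded inner products and the learner may enlarge the dimension by a constant factor. Let $N$ be the vocabulary size, $d$ the dimension of the batch model, and $B$ the bound on its inner products.

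We first present *reservoir SGNS*, which keeps $\tilde O(e^{2B}d/\varepsilon)$ sampled contexts per word. On every text it returns, with high probability, embeddings of dimension $O(e^{2B}d)$ whose batch objective is at most $\varepsilon$ above that of the best such model (Theorem 5). The dimension depends on neither $\varepsilon$ nor $N$. For fixed $B$, computing the embeddings takes polynomial time, independent of the length of the text. If only the root mean square of the inner products is bounded, a guarantee with polynomial dependence on all parameters still holds (Corollary 6).

We then show that this memory is necessary up to logarithms, in the parameter range given in the abstract (Theorem 10). The lower bound allows unlimited computation and any constant-factor increase in dimension. It holds on texts made of just two stationary halves. At $\varepsilon=d/N$ it is nearly the size of the whole co-occurrence matrix.

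The results are theoretical. The constants are large, and we report no experiments.

## 2 SGNS Overview

Consider a text $w_1,\dots,w_n$ with $n\ge2$ and at most $N\ge2$ distinct words. Words that do not occur are ignored. Let $P(w,v)$ be the fraction of the pairs $(w_i,w_{i+j})$, $0<|j|\le c$, that equal $(w,v)$. The matrix $P$ is symmetric, and its marginal is denoted by $p$. The noise distribution is $q_v\propto f(v)^\alpha$, where $f$ is the word frequency and $0<\alpha\le1$.

Embeddings enter the objective through the *scores* $X_{wv}=\mathbf t_w\cdot\mathbf c_v$. With $s(x)=\log(1+e^x)$ and $k\ge1$ negative samples, the objective is
$$\mathcal L(X)=\sum_{w,v}P(w,v)\,s(-X_{wv})+k\sum_{w,v}p_wq_v\,s(X_{wv}).$$
This is the batch objective of Kaji and Kobayashi (2017), normalized per pair instead of per word.

**Definition 1.** $\mathrm{OPT}(d,B)$ is the minimum of $\mathcal L(X)$ over matrices of rank at most $d$ with entries in $[-B,B]$.

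**Definition 2.** A *single-pass algorithm* reads the text once and then returns embeddings. Its *memory* is the number of bits it carries from one word to the next. The text is fixed before the algorithm draws its random bits.

Since every prefix is itself a text, our guarantees apply at any given update time. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, including the $\log n$ bits of a counter.

With unlimited passes and time, $\tilde O(Nd)$ bits suffice to reach $\mathrm{OPT}(d,B)+\varepsilon$. Indeed, a basis of columns of maximum volume factors the optimum into two matrices with entries bounded by $B$ and $1$. A fine grid of such factors can then be searched exhaustively. Any need for more memory is thus caused by the single pass.

## 3 Reservoir SGNS

This section describes the algorithm (Section 3.1), its implementation in small space (Section 3.2), and its cost (Section 3.3).

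### 3.1 Algorithm

The inputs are $d\le N$, $B\ge1$ and $\varepsilon,\delta\in(0,1]$. With a large absolute constant $C_0$, set
$$\varepsilon_1=\frac\varepsilon6,\quad \kappa=12kBe^B,\quad \mu=ks''(B),\quad \beta=\frac\mu8,\quad b=\frac\beta{32},\quad a=\frac b{2000d},$$
$$D=\Bigl\lceil\frac{C_0\kappa\log(8N/\delta)}{a\varepsilon_1}\Bigr\rceil,\quad R=\Bigl\lceil\frac{5120k^2d}{\beta^2}\Bigr\rceil,\quad \Lambda=\frac{\kappa kN}{\varepsilon_1},\quad \gamma=\frac\beta{4\Lambda},\quad T=\Bigl\lceil\frac1\gamma\log\frac{4ke^{2B}}{\varepsilon_1}\Bigr\rceil.$$
Note that $32\le k/\beta\le32e^B$.

#### 3.1.1 Context reservoirs

While reading, the algorithm counts word frequencies and keeps $D$ slots for each word by reservoir sampling (Vitter, 1985).

> **Algorithm 1: Reading the text.** For each target-context pair $(w,v)$:
>
> 1. Increase the pair count $m_w$ by one.
> 2. Overwrite each slot of $w$ with $v$, independently with probability $1/m_w$.

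The slots are independent, and each slot of $w$ has distribution $P(w,\cdot)/p_w$. Let $n_w(v)$ be the number of slots of $w$ that hold $v$, and define
$$\hat P(w,v)=\frac{\omega_{wv}}D\bigl(n_w(v)+n_v(w)\bigr),\qquad \omega_{wv}=\frac{p_wp_v}{p_w+p_v}.$$
The symmetry of $P$ gives $\mathbb E\hat P=P$. We always have $\hat P(w,v)\le2p_v$ and $\sum\hat P\le2$. The distributions $p$ and $q$ are known exactly.

#### 3.1.2 Descent

When embeddings are requested, very rare targets and contexts with very little noise are set aside. The remaining ones are
$$I=\{w:p_w\ge\varepsilon_1/(kN)\},\qquad J=\{v:p_v\le\kappa q_v\}.$$
In Sections 3 and 4, matrices and sums are indexed by $I\times J$ unless stated otherwise, and scalar functions act entrywise.

We use the inner product $\langle A,A'\rangle=\sum p_wq_vA_{wv}A'_{wv}$. Gradients and singular value decompositions (SVDs) refer to it. Thus $\|A\|$ and $\|A\|_*$ are the Frobenius and nuclear norms of the matrix $A^\circ_{wv}=\sqrt{p_wq_v}A_{wv}$.

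The surrogate objective is $F=F_++F_-$, where
$$F_+(X)=\sum\hat P\,s(-X),\qquad F_-(X)=\sum p_wq_v\Bigl[k\,s(X_{wv})+\frac\mu2(|X_{wv}|-B)_+^2\Bigr].$$
The second derivative of the bracket lies in $[\mu,k/2]$, and $\hat P(w,v)/(p_wq_v)\le2\Lambda$. Hence $F$ is $\mu$-strongly convex, $\nabla F_-$ is $k$-Lipschitz, and $\nabla F$ is $\Lambda$-Lipschitz.

Algorithm 2 updates an iterate $X_t$, whose rank may be large, and a sketch $Y_t$ of rank at most $R$.

> **Algorithm 2: Descent.** Set $X_0=Y_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $G=\nabla F_+(X_t)+\nabla F_-(Y_t)$.
> 2. Find $Z_t$ minimizing $\langle G,Z\rangle+\beta\|Z-Y_t\|^2$ over matrices of rank at most $d$, up to an additive $\varepsilon_1$.
> 3. Set $X_{t+1}=(1-\gamma)X_t+\gamma Z_t$ and $\tilde Y=(1-\gamma)Y_t+\gamma Z_t$.
> 4. Let $\varsigma_t$ be the $(R+1)$-th singular value of $\tilde Y$, or $0$ if there is none. Obtain $Y_{t+1}$ from $\tilde Y$ by replacing each singular value $\sigma$ with $(\sigma-\varsigma_t)_+$. Set $S_t=\tilde Y-Y_{t+1}$.

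Define the residual and a bound on its nuclear norm by
$$E_t=X_t-Y_t=\sum_{i<t}(1-\gamma)^{t-1-i}S_i,\qquad r_t=\sum_{i<t}(1-\gamma)^{t-1-i}\|S_i\|_*.$$
Concatenating the scaled SVDs of the $S_i$ gives vectors $\mathbf u_w,\mathbf u'_v$ with
$$(E_T)_{wv}=\mathbf u_w\cdot\mathbf u'_v,\qquad \sum_wp_w|\mathbf u_w|^2=\sum_vq_v|\mathbf u'_v|^2=r_T.$$

#### 3.1.3 Rounding

A *trial* draws a matrix $\Gamma$ with $R$ rows and independent $\mathcal N(0,1/R)$ entries, and forms
$$\hat X_{wv}=(Y_T)_{wv}+\Gamma\mathbf u_w\cdot\Gamma\mathbf u'_v,\qquad Q_{wv}=\sqrt{(|\mathbf u_w|^2+|\Gamma\mathbf u_w|^2)(|\mathbf u'_v|^2+|\Gamma\mathbf u'_v|^2)},$$
$$X^{\rm out}_{wv}=\hat X_{wv}+\frac4RQ_{wv}^2.$$
The last term has rank one. It protects the observed pairs from the projection noise.

Let $\varphi(z)=\min\{4z^2/R,|z|\}$, which is $2$-Lipschitz, and let $\ell(x,z)=s(-x-\varphi(z))$. Among $\lceil4k\log(4/\delta)/\varepsilon_1\rceil$ independent trials, the algorithm selects the one that minimizes
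$$\Psi=\sum\hat P\,\ell(\hat X,Q)+k\sum p_wq_v\,s(X^{\rm out}_{wv})+8a\|Q\|_*^2.$$
Finally, it gives score $B+1$ to all pairs with $v\notin J$, and score $0$ to all pairs with $w\notin I$ and $v\in J$. This takes one more coordinate, so the embeddings have dimension at most $2R+2$.

### 3.2 Efficient implementation

The matrix $X_t$ is stored only on the support of $\hat P$, which is all that $\nabla F_+$ needs. The matrices $Y_t$ and $Z_t$ are stored as factors.

The long vectors $\mathbf u_w$ and $\mathbf u'_v$ are never stored. Each iteration multiplies them by $\sqrt{1-\gamma}$ and appends at most $2R$ coordinates. Their norms and projections can therefore be updated on the fly, for all trials at once.

Step 2 is an approximate truncated SVD. Appendix A shows that it takes polynomial time and $O(Nd)$ extra space, and that all $T$ calls succeed with probability at least $1-\delta/4$.

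### 3.3 Computational complexity

Besides the current window, Algorithm 1 stores $2N$ counters and
$$ND=O\bigl(Be^{2B}\,Nd\log(N/\delta)/\varepsilon\bigr)$$
word indices. It spends $O(cD)$ time per word.

Computing the embeddings takes $O(kND)$ real numbers of workspace and time polynomial in $N,k,e^B,1/\varepsilon$ and $\log(1/\delta)$. As is customary in matrix sketching, we use real arithmetic and count the SVD of a matrix with $O(R)$ columns as a polynomial-time operation.

## 4 Theoretical Analysis

We first bound the difference between the sampled and true objectives (Section 4.1). We then show that the descent matches the batch optimum with some slack (Section 4.2) and bound the cost of rounding (Section 4.3). The slack pays for both sampling and rounding (Section 4.4).

### 4.1 Objective difference

**Lemma 1.** *Fix a matrix $X^*$. With probability at least $1-\delta/4$, all matrices $X,Q$ satisfy*
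$$\sum(P-\hat P)\bigl[\ell(X,Q)-s(-X^*)\bigr]\le a\bigl(\|X-X^*\|_*+\|Q\|_*\bigr)^2+\varepsilon_1.$$

*Sketch of proof.* Every word has its own reservoir, so the normalized sampling noise has operator norm $\tilde O(\sqrt{\kappa/D})$ whatever the word frequencies are. A contraction inequality transfers this bound to $\ell$. The full proof is in Appendix B.1. ∎

### 4.2 Convergence of the descent

Let $\tau(Y)$ be the sum of the singular values of $Y$ after the $d$ largest. Define
$$\eta_t=\sum_{i<t}(1-\gamma)^{t-1-i}\varsigma_i,\qquad h_t=\tau(Y_t)+\frac R2\eta_t.$$
The quantity $h_t$ controls how far $X_t$ is from having rank $d$.

**Lemma 2.** *We have $\|E_t\|^2\le8h_t^2/R$ and $\|E_t\|_*\le r_t\le4h_t$. Moreover,*
$$h_{t+1}^2\le(1-\tfrac54\gamma)h_t^2+8\gamma d\,\|Z_t-Y_t\|^2.$$

*Proof.* Each $S_i$ has rank at most $2R$ and singular values at most $\varsigma_i$. Thus $\|E_t\|\le\sqrt{2R}\,\eta_t$ and $r_t\le2R\eta_t$, which gives the first claims.

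Let $\nu(A)$ be the sum of the $d$ largest singular values of $A$. This is a norm, and $\nu(A)\le\sqrt d\|A\|$. Write $z=\|Z_t-Y_t\|$. Since $\|Z_t\|_*=\nu(Z_t)\le\nu(Y_t)+\sqrt d\,z$, we have
$$\|\tilde Y\|_*\le(1-\gamma)\tau(Y_t)+\nu(Y_t)+\gamma\sqrt d\,z,\qquad \nu(\tilde Y)\ge\nu(Y_t)-\gamma\sqrt d\,z.$$
Hence $\tau(\tilde Y)\le(1-\gamma)\tau(Y_t)+2\gamma\sqrt d\,z$. Step 4 lowers $\tau$ by at least $(R-d)\varsigma_t\ge R\varsigma_t/2$, so
$$h_{t+1}\le(1-\gamma)h_t+2\gamma\sqrt d\,z.$$
Now use $(x+y)^2\le x^2/(1-\gamma/2)+2y^2/\gamma$ and $(1-\gamma)^2/(1-\gamma/2)\le1-\frac54\gamma$. The latter holds because $\gamma\le2/3$. ∎

**Lemma 3.** *Suppose that step 2 always succeeds. For every $X^*$ of rank at most $d$, the potential*
$$\Phi_t=F(X_t)-F(X^*)+b\bigl(\|X_t-X^*\|^2+h_t^2/d\bigr)$$
*satisfies $\Phi_t\le(1-\gamma)^t\Phi_0+\varepsilon_1$.*

*Proof.* Drop the index $t$, and write $x=\|X-X^*\|$, $y=\|E\|$ and $z=\|Z-Y\|$. Strong convexity, step 2, and the Lipschitz property of $\nabla F_-$ give, respectively,
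$$\begin{aligned}
\langle\nabla F(X),X^*-X\rangle&\le F(X^*)-F(X)-4\beta x^2,\\
\langle G,Z-X^*\rangle&\le\beta\|X^*-Y\|^2-\beta z^2+\varepsilon_1\le2\beta(x^2+y^2)-\beta z^2+\varepsilon_1,\\
\langle\nabla F(X)-G,Z-X^*\rangle&\le ky(x+y+z)\le\tfrac\beta4(x^2+z^2)+(k+2k^2/\beta)y^2.
\end{aligned}$$
The left sides add up to $\langle\nabla F(X),Z-X\rangle$. The second-order term of the step is at most $\frac12\Lambda\gamma^2\|Z-X\|^2\le\frac14\gamma\beta(y^2+z^2)$. Since $\beta\le k/32$, we obtain
$$F(X_{t+1})-F(X^*)\le(1-\gamma)\bigl(F(X)-F(X^*)\bigr)+\gamma\Bigl[-\tfrac74\beta x^2-\tfrac12\beta z^2+\tfrac{4k^2}\beta y^2+\varepsilon_1\Bigr].$$
Convexity also gives $\|X_{t+1}-X^*\|^2\le(1-\gamma)x^2+3\gamma(x^2+y^2+z^2)$.

Combine these two bounds with Lemma 2. As $b=\beta/32$, the remaining coefficients of $x^2$ and $z^2$ are $3b-\frac74\beta<0$ and $11b-\frac12\beta<0$. Therefore
$$\Phi_{t+1}\le(1-\gamma)\Phi_t+\gamma\Bigl[\frac{5k^2}\beta y^2-\frac{bh^2}{4d}+\varepsilon_1\Bigr].$$
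By $y^2\le8h^2/R$ and the choice of $R$, the bracket is at most $\varepsilon_1$. Induction completes the proof. ∎

Taking $X^*=0$ and using $F(0)\le(2+k)\log2$ gives
$$F(X_t)+b\bigl(\|X_t\|^2+h_t^2/d\bigr)\le3k.\tag{1}$$
The large constant $\Lambda$ affects the number of iterations but not the rank.

### 4.3 Cost of rounding

The distribution $P$ may be concentrated on the very entries where the projection is noisiest. The next lemma shows that the rank-one correction moves the whole expected cost to the negative term. There it is averaged over a product distribution and is small.

**Lemma 4.** *Given the outcome of the descent, each trial satisfies:*

1. *$\mathbb E\,\ell(\hat X_{wv},Q_{wv})\le s(-(X_T)_{wv})$ for every $(w,v)$;*
2. *$\mathbb E\sum p_wq_vs(X^{\rm out}_{wv})\le\sum p_wq_vs((X_T)_{wv})+25r_T^2/R$;*
3. *$\mathbb E\|Q\|_*^2\le6r_T^2$, and always $\|\hat X-X_T\|_*\le\|Q\|_*$.*

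*Proof.* Fix an entry and drop its indices. Let $m=|\mathbf u||\mathbf u'|$ and $\zeta=\hat X-X_T=\Gamma\mathbf u\cdot\Gamma\mathbf u'-\mathbf u\cdot\mathbf u'$. Then $Q\ge m$, and $|\zeta|\le Q$ by the Cauchy–Schwarz inequality.

Let $\varrho$ be the cosine between $\mathbf u$ and $\mathbf u'$. For independent standard Gaussians $g_i,g_i'$, the variable $\zeta$ is distributed as
$$\frac m{2R}\sum_{i=1}^R\bigl[(1+\varrho)(g_i^2-1)-(1-\varrho)(g_i'^2-1)\bigr].$$
Thus $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le2m^2/R$.

If $m\ge R/4$, then $\varphi(Q)=Q\ge|\zeta|$, and claim 1 holds pointwise. Otherwise $\varphi(Q)\ge4m^2/R$. The bound $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$ then gives $\mathbb Ee^{-\zeta}\le e^{2m^2/R}$. Hence $\mathbb Ee^{-\zeta-\varphi(Q)}\le1$, and claim 1 follows from the concavity of $y\mapsto\log(1+e^{-X_T}y)$.

Since $\mathbb E|\Gamma\mathbf u|^4\le3|\mathbf u|^4$, we have $\mathbb EQ^2\le6m^2$. Using $s'\le1$ and $s''\le1/4$,
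$$\mathbb Es(X^{\rm out})\le s(X_T)+\tfrac18\mathbb E\zeta^2+\tfrac4R\mathbb EQ^2\le s(X_T)+25m^2/R.$$
Claim 2 follows because $\sum p_wq_vm_{wv}^2=r_T^2$.

The matrix $Q$ has rank at most one, so $\|Q\|_*^2=\sum p_wq_vQ_{wv}^2$. This gives the first part of claim 3. For the second part, $\hat X-X_T$ factors through the vectors $(\Gamma\mathbf u_w,\mathbf u_w)$ and $(\Gamma\mathbf u'_v,-\mathbf u'_v)$. The product of the weighted Frobenius norms of these two factors is $\|Q\|_*$. ∎

### 4.4 Main result

**Theorem 5.** *Let $1\le d\le N$, $B\ge1$ and $\varepsilon,\delta\in(0,1]$. On every text, reservoir SGNS runs within the bounds of Section 3.3 and returns embeddings of dimension $O(e^{2B}d)$. With probability at least $1-\delta$,*
$$\mathcal L(X^{\rm out})\le\mathrm{OPT}(d,B)+\varepsilon.$$

*Proof.* Let $X^*$ attain $\mathrm{OPT}(d,B)$. We use the same symbol for its restriction to $I\times J$. Assume that step 2 always succeeds and that the event of Lemma 1 holds. Write $h=h_T$ and $x=\|X_T-X^*\|$.

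Since $\|X^*\|\le e^B$, we have $\Phi_0\le4ke^{2B}$. Lemma 3 therefore gives
$$F(X_T)+b(x^2+h^2/d)\le F(X^*)+2\varepsilon_1.\tag{2}$$

*The selected trial.* Lemmas 2 and 4 give $\mathbb E\Psi\le F(X_T)+(400k/R+768a)h^2$. The parameters satisfy
$$400k/R\le b/(2d),\qquad 858a\le b/(2d),\tag{3}$$
so $\mathbb E\Psi\le3k$ by (1). As $\Psi\ge0$, Markov's inequality shows that a trial has $\Psi\le\mathbb E\Psi+\varepsilon_1$ with probability at least $\varepsilon_1/(4k)$. With probability at least $1-\delta/4$, the selected trial thus satisfies
$$\Psi\le F(X_T)+(400k/R+768a)h^2+\varepsilon_1.\tag{4}$$

*Distance to the optimum.* Let $Y'$ be a best rank-$d$ approximation of $Y_T$. Then $Y'-X^*$ has rank at most $2d$, and $\|Y'-X^*\|\le2\|Y_T-X^*\|\le2(x+\|E_T\|)$. By Lemma 2,
$$\|X_T-X^*\|_*\le\|E_T\|_*+\tau(Y_T)+3\sqrt d\,(x+\|E_T\|)\le6h+3\sqrt d\,x.$$
Consequently,
$$\|X_T-X^*\|_*^2\le45(h^2+dx^2).\tag{5}$$

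*Loss on $I\times J$.* Let $\mathcal L'$ denote this part of $\mathcal L$, and let $\Xi=\sum(P-\hat P)s(-X^*)$. We have $s(-X^{\rm out})\le\ell(\hat X,Q)$ entrywise. Lemma 4 also gives
$$\bigl(\|\hat X-X^*\|_*+\|Q\|_*\bigr)^2\le2\|X_T-X^*\|_*^2+8\|Q\|_*^2.$$
Applying Lemma 1, then (3)–(5), and then (2), we obtain
$$\begin{aligned}
\mathcal L'(X^{\rm out})&\le\Psi+2a\|X_T-X^*\|_*^2+\Xi+\varepsilon_1\\
&\le F(X_T)+b(x^2+h^2/d)+\Xi+2\varepsilon_1\\
&\le F(X^*)+\Xi+4\varepsilon_1=\mathcal L'(X^*)+4\varepsilon_1.
\end{aligned}$$
The equality holds because the penalty in $F_-$ vanishes at $X^*$.

*Remaining entries.* The targets outside $I$ have total probability at most $\varepsilon_1/k$. Their zero scores cost at most $(1+k)(\varepsilon_1/k)\log2\le2\varepsilon_1$.

For a context $v\notin J$,
$$kq_vs(B+1)\le3kBq_v\le p_ve^{-B}/4\le p_v\bigl[s(-B)-s(-B-1)\bigr].$$
Its whole column therefore costs at most $p_vs(-B)$, and $X^*$ pays at least this much on the same column.

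The total excess is at most $6\varepsilon_1=\varepsilon$, and the failure probability is at most $3\delta/4$. ∎

### 4.5 Scores bounded on average

The entrywise bound on the batch model can be relaxed at a polynomial cost.

**Corollary 6.** *Let $\rho\ge1$ and run reservoir SGNS with $B=\log(4k\rho^2/\varepsilon)$. It keeps $\tilde O(k^2\rho^4Nd/\varepsilon^3)$ bits, runs in time polynomial in $N,k,\rho,1/\varepsilon,\log(1/\delta)$ after reading the text, and returns dimension $O(k^2\rho^4d/\varepsilon^2)$. With probability at least $1-\delta$,*
$$\mathcal L(X^{\rm out})\le\min\Bigl\{\mathcal L(X):\operatorname{rank}X\le d,\ \sum_{\text{all }w,v}p_wq_vX_{wv}^2\le\rho^2\Bigr\}+2\varepsilon.$$

*Proof.* The minimizer satisfies $\|X^*\|\le\rho\le e^B$, so only two steps of the preceding proof change. The penalty at $X^*$ is now at most $\mu\rho^2/2\le ke^{-B}\rho^2$. The columns outside $J$ cost at most $s(-B)\le e^{-B}$ in total, and we no longer charge this to $X^*$. These two terms add up to less than $\varepsilon$. ∎

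## 5 Memory Lower Bound

This section shows that the factor $1/\varepsilon$ in Theorem 5 is necessary. The difficulty is that a learner with extra dimensions may miss the best directions and make up the loss on others. We prevent this by letting the new text cancel most of the old text, outside of $d-1$ directions. The cancellation is deliberately incomplete, since an erasure code would defeat an exact one.

Fix $k,c,\alpha$, a bound $B\ge1+\log k$, and an integer $K\ge1$. Let $d\ge2$ and $d/N\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is small in terms of $k,c,K$. In particular, $N$ is large. Symbols other than those of Section 2 are defined afresh, and matrix norms and inner products are now the unweighted Frobenius ones.

### 5.1 Hard texts

Set
$$\theta=\frac1{e(k+1)},\quad a_1=\frac k{e(k+1)^2},\quad a_2=\frac{2a_1}{k+2},\quad a_3=\frac{a_2}{128},$$
$$T=\lceil C_1\log(1/\varepsilon)\rceil,\quad \lambda=\frac1{4cT},\quad D=\Bigl\lfloor\frac{a_1a_3\lambda^2Td}{4\varepsilon}\Bigr\rfloor,\quad M=D\Bigl\lfloor\frac N{4D}\Bigr\rfloor,$$
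where $C_1=C_1(k,c,K)$ is chosen below. Then $d\le D\le N/4$ and $N/8\le M\le N/4$.

There are $2M$ *left* words $(i,\sigma)$ and $2M$ *right* words $(j,\sigma',l)$, where $i\in[M]$, $j\in[D]$, $l\in[M/D]$ and $\sigma,\sigma'=\pm1$.

For an $M\times D$ matrix $A$, let $\tilde A$ be the symmetric matrix on these words with entry $\sigma\sigma'A_{ij}$ between $(i,\sigma)$ and $(j,\sigma',l)$. Entries between two words on the same side are zero. Every row of $\tilde A$ sums to zero. If $|A_{ij}|\le1$, then $(1+\theta\tilde A)/(4M)^2$ is therefore a distribution on bigrams with uniform marginals.

Draw the following independently and uniformly:

- *blocks* $\mathbf x_{j,t}\in\{\pm1\}^M$ for $j\in[D]$ and $t\in[T]$;
- a set $S\subset[D]$ of size $d-1$;
- a vector $\tau\in[T]^D$.

The text consists of $n/4$ independent bigrams generated from $A^{\rm old}$, followed by $n/4$ generated from $A^{\rm new}$. The columns of these matrices are
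$$A^{\rm old}_j=\frac1T\sum_t\mathbf x_{j,t},\qquad A^{\rm new}_j=\begin{cases}0&j\in S,\\-\frac1T\sum_{t\ne\tau_j}\mathbf x_{j,t}&j\notin S.\end{cases}$$
Thus $A^{\rm old}+A^{\rm new}=(U+V)/T$. The *noise* $U$ has columns $\mathbf x_{j,\tau_j}$. The *signal* $V$ has columns $\sum_{t\ne\tau_j}\mathbf x_{j,t}$ for $j\in S$, and zero columns elsewhere.

**Lemma 7.** *Let $\mathcal L_0$ be the objective with uniform $p,q$ and pair distribution $P_0=(1+\theta\lambda(\tilde U+\tilde V))/(4M)^2$. If $n\ge N^7$, then with probability at least $0.99$, every $X$ satisfies $|\mathcal L(X)-\mathcal L_0(X)|\le\frac\varepsilon{10k}\mathcal L_0(X)$.*

*Proof.* See Appendix B.2. ∎

### 5.2 Noise and signal

Define the *gain* of a matrix $Z$ on a matrix $W$ by $g_W(Z)=\lambda\langle W,Z\rangle-\|Z\|^2/4$. Suppose that $Z$ is fixed and that the entries of $W$ are independent sums of at most $t$ independent signs. Then $\mathbb E\exp(g_W(Z)/(2\lambda^2t))\le1$, so
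$$\Pr\bigl[g_W(Z)\ge2\lambda^2tu\bigr]\le e^{-u}.\tag{6}$$

The next lemma says that extra dimensions gain little on the noise.

**Lemma 8.** *There is $C_2=C_2(K)$ such that, with probability at least $0.99$, we have $g_U(Z)\le C_2\lambda^2dM\log(1/\varepsilon)$ for every $Z$ obtained by clipping the entries of a matrix of rank at most $2Kd$ to $[-1,1]$.*

*Proof.* See Appendix B.3. ∎

We set $C_1=2C_2/a_3$. The following lemma says that a small memory reveals little about the signal.

Let $\Pi$ be the state of an algorithm with $m$ bits of memory after it has read the old text. Any random seed that the algorithm can access for free is included in $\Pi$. Let $\mathcal V$ be the collection of blocks appearing in $V$, and let $\mathcal A$ be the collection appearing in $A^{\rm new}$. Information is measured in nats.

**Lemma 9.** $\mathrm I(\mathcal V;\Pi\mid\mathcal A,S,\tau)\le Tdm/D$.

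*Proof.* The blocks and $\Pi$ are jointly independent of $(S,\tau)$. For a fixed $\tau$, let $\mathbf x_{-\tau}$ denote all blocks other than the $\mathbf x_{j,\tau_j}$, and put
$$\iota(j,\tau)=\mathrm I(\mathbf x_{j,\tau_j};\Pi\mid\mathbf x_{-\tau}).$$
The blocks are independent, so conditioning on further blocks can only increase the information between a block and $\Pi$. The chain rule therefore gives $\sum_j\iota(j,\tau)\le m$.

Now fix $S$ and $\tau$, and expand $\mathrm I(\mathcal V;\Pi\mid\mathcal A)$ by the chain rule. Consider the term of a block $(j,t)$ with $j\in S$ and $t\ne\tau_j$. Let $\tau^{j\to t}$ be $\tau$ with its $j$-th coordinate replaced by $t$. Every block on which this term is conditioned belongs to $\mathbf x_{-\tau^{j\to t}}$. The term is thus at most $\iota(j,\tau^{j\to t})$.

Averaging over $S$ and $\tau$ bounds the total by
$$\frac dD\sum_j\sum_{t\in[T]}\mathbb E_\tau\,\iota(j,\tau^{j\to t})=\frac{dT}D\,\mathbb E_\tau\sum_j\iota(j,\tau)\le\frac{Tdm}D.\qquad∎$$

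### 5.3 Main result

**Theorem 10.** *Fix $k,c,\alpha$, an integer $K\ge1$, and $B\ge1+\log k$. There are $a_0,\varepsilon_0>0$, depending only on $k,c,K$, for which the following holds. Let $d\ge2$ and $d/N\le\varepsilon\le\varepsilon_0$, and let $n\ge N^7$ be divisible by $4$. Suppose that, on every text of length $n$, a single-pass algorithm returns embeddings of dimension at most $Kd$ that satisfy $\mathcal L\le\mathrm{OPT}(d,B)+\varepsilon$ with probability at least $2/3$. Then its memory is at least*
$$\frac{a_0\,Nd}{\varepsilon\log^2(1/\varepsilon)}\ \text{ bits}.$$

*Proof.* Let $x_0=-\log k$ and $\psi(y)=s(x_0+y)-s(x_0)-s'(x_0)y$. For a score matrix $X$, put $\Delta=X-x_0$ entrywise. Using $s(-x)=s(x)-x$ and $s'(x_0)=1/(k+1)$, we get
$$\mathcal L_0(X)-\mathcal L_0(x_0)=\operatorname{mean}\Bigl[\bigl(1+k+\theta\lambda(\tilde U+\tilde V)\bigr)\psi(\Delta)-a_1\lambda(\tilde U+\tilde V)\Delta\Bigr].\tag{7}$$
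Products are entrywise, and the mean is over all ordered pairs of the $4M$ words. The coefficient of $\psi$ lies in $[1,k+2]$.

Let $H(y)=y^2/2$ for $|y|\le1$, and $H(y)=|y|-1/2$ otherwise. We have $0\le s''\le1/4$ everywhere and $s''\ge a_1$ on $[x_0-1,x_0+1]$. Hence $a_1H(y)\le\psi(y)\le y^2/8$.

*The batch optimum uses the signal.* By Chebyshev's inequality, with probability at least $0.99$ we have $\|V\|^2\ge MdT/8$ and $\langle U+V,V\rangle\ge\|V\|^2/2$.

Let $X^*=x_0+a_2\lambda\tilde V$ on pairs with a left target and a right context, and $X^*=x_0$ elsewhere. It has rank at most $d$ and entries in $[-B,B]$. By (7),
$$\mathcal L_0(X^*)-\mathcal L_0(x_0)\le\frac{\lambda^2\|V\|^2}{4MD}\Bigl(\frac{(k+2)a_2^2}8-\frac{a_1a_2}2\Bigr)\le-\frac{a_1a_3\lambda^2Td}D.$$

Suppose also that the events of Lemmas 7 and 8 hold and that the algorithm succeeds, with score matrix $X$. All of these events hold together with probability at least $1/2$. Since $\mathcal L_0(X^*)\le\mathcal L_0(x_0)\le2k$, Lemma 7 gives $\mathcal L_0(X)\le\mathcal L_0(X^*)+2\varepsilon$. By the choice of $D$,
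$$\mathcal L_0(X)-\mathcal L_0(x_0)\le-\frac{a_1a_3\lambda^2Td}{2D}.\tag{8}$$

*The output must use the signal too.* Let $\bar\Delta_{ij}$ be the average of $\sigma\sigma'\Delta$ over all pairs formed by a word $(i,\sigma)$ and a word $(j,\sigma',l)$, in either order. The constant $x_0$ cancels, so $\bar\Delta$ has rank at most $2Kd$. Such pairs make up half of all pairs, and $H$ is even, convex and non-negative. Thus (7) gives
$$\mathcal L_0(X)-\mathcal L_0(x_0)\ge\frac{a_1}{2MD}\sum_{i,j}\bigl[H(\bar\Delta_{ij})-\lambda(U+V)_{ij}\bar\Delta_{ij}\bigr].$$

Let $Z$ be $\bar\Delta$ clipped to $[-1,1]$. Since $|\lambda(U+V)_{ij}|\le1/4$, clipping does not increase any bracket. Together with (8), this yields
$$g_U(Z)+g_V(Z)\ge a_3\lambda^2TdM.$$
By Lemma 8 and the choice of $C_1$, it follows that $g_V(Z)\ge a_3\lambda^2TdM/2$ with probability at least $1/2$.

*Using the signal requires memory.* Put $u=a_3dM/4$. If $Z$ and $\mathcal V$ were independent given $(S,\tau)$, the last event would have probability at most $e^{-u}$ by (6). The data processing inequality for relative entropy therefore gives
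$$\mathrm I(\mathcal V;Z\mid S,\tau)\ge u/2-\log2\ge u/4.$$

On the other hand, $Z$ is computed from $\Pi,\mathcal A,S,\tau$ and fresh randomness, and $\mathcal V$ is independent of $\mathcal A$ given $(S,\tau)$. Lemma 9 thus bounds the same quantity by $Tdm/D$. We conclude that
$$m\ge\frac{a_3MD}{16T}=\Omega\Bigl(\frac{Nd}{\varepsilon T^2}\Bigr).\qquad∎$$

For fixed $B\ge1+\log k$, taking $K=O(e^{2B})$ shows that reservoir SGNS has optimal memory up to logarithms in this range of $d$ and $\varepsilon$.

Theorem 10 also limits every method that stores little more than its model. If $2\le d\le\sqrt N$ and the memory is $Nd\operatorname{polylog}N$ bits, the worst-case gap stays above $1/\operatorname{polylog}N$ however long the text is.

## 6 Related Work

The closest work is that of Kaji and Kobayashi (2017), whose criterion, the gap in the batch objective, we adopt. May et al. (2017) independently proposed a similar algorithm and left its behavior under distribution shifts to future work. Peng et al. (2019) carried the analysis of objective differences over to dynamic networks. These studies neither bound the distance of the computed embeddings from the global optimum nor prove memory lower bounds.

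Levy and Goldberg (2014) related SGNS to the factorization of a transformed co-occurrence matrix. Liang et al. (2020) and Jiang et al. (2021) gave streaming algorithms for such matrices, the latter in one pass with $N\operatorname{poly}(d\log N/\varepsilon)$ space. Their guarantees concern the Frobenius error and do not bound $\mathcal L$. Clarkson and Woodruff (2009) proved an $\Omega(Nd/\varepsilon)$ bound for relative Frobenius error with output rank $d$. Theorem 10 differs in allowing rank $Kd$ and in using the bounded statistics of an actual text. The role of noise in its proof is reminiscent of sparse recovery with non-sparse output (Price and Woodruff, 2011).

Fonarev et al. (2017) treated SGNS as rank-constrained optimization. For general convex objectives, Shalev-Shwartz et al. (2011) analyzed a greedy method. Axiotis and Sviridenko (2022) obtained rank $O(d(\chi+\log(1/\varepsilon)))$ for condition number $\chi$. For SGNS, $\chi$ can be of order $N$ even on bounded scores, because $P(w,v)/(p_wq_v)$ can be that large. Lemmas 3 and 4 remove this dependence.

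Several of our tools are borrowed. Averaging truncated SVDs follows the block Frank–Wolfe method (Allen-Zhu et al., 2017), and our potential was suggested by convex envelopes of rank constraints (Grussler et al., 2018). Keeping only observed entries and a sketch follows Yurtsever et al. (2017). Step 4 is a form of Frequent Directions (Liberty, 2013; Ghashami et al., 2016). Lemma 1 follows the nuclear-norm analysis of matrix completion (Koltchinskii et al., 2011; Alquier et al., 2019), and Lemma 8 counts sign patterns as in Srebro et al. (2004). Bounded scores, with constants exponential in the bound, also appear in one-bit matrix completion (Davenport et al., 2014).

## 7 Conclusion and Future Work

This paper determined, up to logarithms and in the range of Theorem 10, the memory that a single-pass learner with $O(d)$ dimensions needs to match the best bounded-score batch model on arbitrary text. It is $Nd/\varepsilon$, and a polynomial-time algorithm that keeps a sample of contexts for each word attains it.

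We did not determine the memory needed when the output dimension must equal $d$, or when the batch scores are entirely unconstrained. It also remains open whether the factor $e^{2B}$ in Theorem 5 can be made polynomial in $B$, and whether ordinary SGD on the reservoirs has a comparable guarantee.

## A Note on Step 2 of Algorithm 2

Up to an additive constant, the objective of step 2 is $\beta\|Z-A\|^2$, where $A=Y_t-G/(2\beta)$. Each entry of $A$ can be computed from the stored data when it is needed.

Simultaneous iteration (Musco and Musco, 2015, Theorem 1) returns, with probability $0.99$, a rank-$d$ approximation whose Frobenius error is within a factor $1+\xi$ of the best possible. It uses $O(\log N/\xi)$ products with blocks of $d$ vectors. The choice $\xi=\min\{1/2,\varepsilon_1/(3\beta\|A\|^2)\}$ gives the required accuracy. Keeping the best of $O(\log(T/\delta))$ runs reduces the failure probability to $\delta/(4T)$.

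As long as the earlier calls have succeeded, (1) and Lemma 2 give $\|Y_t\|\le2\sqrt{3k/b}$. Also, $\|G\|\le2\Lambda+k+\mu\|Y_t\|$. Hence $1/\xi$ is polynomially bounded. If the bound on $\|Y_t\|$ is ever violated, the algorithm stops and returns zero embeddings.

## B Complete Proofs

Here $C$ denotes absolute constants.

### B.1 Proof of Lemma 1

We use three known inequalities.

**(a) Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $A_i$ be independent centered matrices with at most $N$ rows and columns and operator norm at most $L$. Suppose that $\sum\mathbb EA_iA_i^\top$ and $\sum\mathbb EA_i^\top A_i$ have operator norm at most $\sigma^2$. Then
$$\mathbb E\Bigl\|\sum A_i\Bigr\|_{\rm op}\le\sigma\sqrt{2\log2N}+\tfrac13L\log2N.$$

**(b) Vector contraction** (Maurer, 2016). Let $\phi_i:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz, and let $\xi_i,\xi_i'$ be independent signs. For suprema over any set of sequences $(x_i,z_i)_i$,
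$$\mathbb E\sup\sum\xi_i\phi_i(x_i,z_i)\le\sqrt2L\,\mathbb E\sup\sum(\xi_ix_i+\xi_i'z_i).$$

**(c) Concentration** (Klein and Rio, 2005, Theorem 1.1). Let $W$ be the supremum of countably many sums $\sum_if_i(y_i)$, where the $y_i$ are independent. Suppose that the terms are centered and bounded by $L$, and that each sum has variance at most $\sigma^2$. Then
$$\Pr[W\ge\mathbb EW+x]\le\exp\Bigl(-\frac{x^2}{2\sigma^2+4L\,\mathbb EW+3Lx}\Bigr).$$

Split $\hat P$ into the part containing $n_w(v)$ and the part containing $n_v(w)$. Let $\hat P'$ be either part. It is a sum over independent slots, each of which adds $\omega_{wv}/D$ to at most one entry $(w,v)$ of $I\times J$. The expected number $\pi_{wv}$ of slots that hit $(w,v)$ is at most $DP(w,v)/\omega_{wv}$.

Put $g_{wv}=\omega_{wv}/(D\sqrt{p_wq_v})$. Since $q_v\ge p_v/\kappa$ on $J$,
$$g_{wv}\le\frac{\sqrt\kappa}D,\qquad \pi_{wv}g_{wv}^2\le\frac{\kappa P(w,v)}{D(p_w+p_v)}.$$
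Every row sum and column sum of $(\pi_{wv}g_{wv}^2)$ is therefore at most $\kappa/D$.

Let $\Sigma$ be the matrix to which each slot adds $g_{wv}$ times an independent sign, at the entry it hits. Each summand has at most one non-zero entry, so the variance matrices in (a) are diagonal. With $t_0=\log(8N/\delta)\le D$, we get
$$\mathbb E\|\Sigma\|_{\rm op}\le2\sqrt{\kappa t_0/D}.$$
For any matrix $A$, the corresponding signed sum of the values $\omega_{wv}A_{wv}/D$ equals $\sum\Sigma_{wv}A^\circ_{wv}$. It is thus at most $\|\Sigma\|_{\rm op}\|A\|_*$.

Write $\phi=\ell(X,Q)-s(-X^*)$ and define
$$W(\rho)=\sup\Bigl\{\sum(\mathbb E\hat P'-\hat P')\,\phi:\ \|X-X^*\|_*+\|Q\|_*\le\rho\Bigr\}.$$
By continuity, the supremum can be taken over a countable set. Each entry of $\phi$ is a $\sqrt5$-Lipschitz function of the corresponding entries of $X-X^*$ and $Q$. Symmetrization and (b) give $\mathbb EW(\rho)\le C\rho\sqrt{\kappa t_0/D}$.

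We also have $|\phi|\le|X-X^*|+2|Q|$, so $\|\phi\|\le2\rho$. A slot contributes $g_{wv}\phi^\circ_{wv}$, which is at most $2\rho\sqrt\kappa/D$ in absolute value. The variances sum to at most $4\kappa\rho^2/D$. By (c), for $t\ge t_0$ and with probability at least $1-e^{-t}$,
$$W(\rho)\le C\rho\sqrt\kappa\bigl(\sqrt{t/D}+t/D\bigr).$$

Apply this with $\rho_j=2^j\sqrt{\varepsilon_1/a}$ and $t=2^jt_0$ for each $j\ge0$. If $C_0$ is large enough, it gives $W(\rho_j)\le4^j\varepsilon_1/8$. The total failure probability, over all $j$ and both parts of $\hat P$, is at most $4e^{-t_0}\le\delta/4$.

Given $X$ and $Q$, let $\rho=\|X-X^*\|_*+\|Q\|_*$, and take the least $j$ with $\rho\le\rho_j$. The two parts together contribute at most $4^{j-1}\varepsilon_1$. This is at most $\varepsilon_1$ if $j=0$, and at most $a\rho^2$ otherwise. ∎

### B.2 Proof of Lemma 7

Condition on the blocks, $S$ and $\tau$. Each word of the text is uniformly distributed, and words in different bigrams are independent. There are $2cn-O(c^2)$ ordered pairs. Exactly $n$ of them lie inside a bigram, half of these in each half of the text. Hence $\mathbb EP=P_0+O(c/n)$ entrywise.

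Changing one bigram changes each entry of $P$, and each relative word frequency, by $O(1/n)$. By the bounded differences inequality and a union bound, all these quantities are within $C\sqrt{\log N/n}$ of their means with probability at least $0.99$.

The entries of $P_0$ are at least $1/(2N^2)$. Moreover, $\varepsilon\ge1/N$, $n\ge N^7$, and $N$ is large. All relative errors are therefore at most $\varepsilon/(100k)$. It follows that each coefficient $P(w,v)$ and $p_wq_v$ of $\mathcal L$ is within a factor $1\pm\varepsilon/(10k)$ of its counterpart in $\mathcal L_0$. Since $s\ge0$, the same holds for the objectives. ∎

### B.3 Proof of Lemma 8

Let $L=\lceil D/(\lambda d)\rceil$. The choice of $D$ gives $L\le2/\varepsilon$ and $D/d\le1/\varepsilon$. Round the entries of $Z$ toward zero to multiples of $1/L$, and call the result $Z'$. Then
$$g_U(Z)\le g_U(Z')+\lambda MD/L\le g_U(Z')+\lambda^2dM.$$

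A matrix of rank at most $2Kd$ is a product of two factors with at most $\nu=4KdM$ entries in total. The matrix $Z'$ is determined by the signs of $MD(2L+1)$ quadratic polynomials in these entries, one for each position and threshold.

Any $r$ quadratic polynomials in $\nu$ variables have at most $(C(1+r/\nu))^\nu$ sign patterns in $\{-,0,+\}^r$ (Warren, 1968; Pollack and Roy, 1993). There are thus at most $(C/\varepsilon^2)^{4KdM}$ possible matrices $Z'$.

Apply (6) with $t=1$ and $u=CKdM\log(1/\varepsilon)$ to each of them. A union bound proves the lemma. ∎
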